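# Multi-Agent Off-Policy TD Learning with Partial Participation: A Sharp Threshold for the Number of Reporting Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized off-policy TD learning weights each sample by a product of $M$ local importance sampling ratios, so every agent contributes to every sample. We ask what can be learned when at most $k$ agents report on any one sample. For every pair of product behavior and target policies, we show that there is a sharp threshold $K$, equal to a sum of explicit single-agent costs. If $(K-k)/\sqrt K$ is large, no algorithm does noticeably better in the worst case than a constant guess, even with unlimited data and adaptively chosen reporters. With $k=K+\mathcal O(\sqrt{K\ln\epsilon^{-1}}+\ln\epsilon^{-1})$ random reporters, a decentralized TDC algorithm finds an $\epsilon$-accurate solution. Since $K\le 2\ln\rho_{\max}$, this number does not grow with $M$ when the global ratio is bounded by $\rho_{\max}$. For agents of equal cost, $K$ is also the leading exponent of $M/k$ in the sample complexity. These results rest on a sharp threshold for the $L^1$ approximation of a product likelihood ratio by sums of functions of $k$ coordinates.

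## 1 Introduction

In multi-agent reinforcement learning (MARL), off-policy evaluation estimates the value of a target policy from data generated by a behavior policy. When $M$ agents draw their actions independently, the likelihood ratio between the two joint policies is a product of $M$ local ratios.

Chen, Zhou and Chen [1] built two decentralized versions of TD with gradient correction (TDC) [2] around this *global importance sampling ratio*. In the first, all agents broadcast their local ratios. In the second, they average the logarithms of these ratios by gossip. Mini-batching keeps the number of rounds small, but both algorithms need a contribution from every agent for every sample. This is a strong demand when agents are often unavailable, or when a local ratio reveals the action behind it.

It is not clear that the demand is necessary. If the product is bounded, as [1] assumes, then most agents are nearly on-policy. On the other hand, the environment may respond to a function of the joint action, such as a parity, that no small group of agents can detect. This raises our first question.

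- *Q1: How many agents must report on each sample for the target value to be learnable in every environment?*

Dropping the missing factors from the product evaluates a different policy. A valid weight has to compensate for them, which inflates its variance. This raises a second question.

- *Q2: How many more samples are needed when only $k$ of the $M$ agents report?*

We show that one quantity answers both questions.

### 1.1 Our Contributions

Let $p$ and $q$ be the behavior and target action distributions of one agent at one state. We define the agent's *participation cost* as

$$
\kappa(p,q)=2-\min\Big\{\mathbb E_q[1/\tau]\ :\ \tau\text{ maps actions to }[0,1],\ \ \mathbb E_p[\tau]\le\tfrac12\Big\}.\tag{1}
$$

It lies between $1-F$ and $2(1-F)$, where $F=(\sum_a\sqrt{p(a)q(a)})^2$ is the fidelity. Let $K$ be the total cost of the agents at the worst state.

- **A sharp threshold.** With $k<K$ reporters, every algorithm has worst-case error at least $\frac12-\frac{15K}{(K-k)^2}$ for a value normalized to $[0,1]$ (Theorem 3). With $k>K$, the attainable bias is of order at most $\exp(-\frac{(k-K)^2}{4(k+K)})$ (Theorems 1 and 2). The agents may have different action sets and arbitrary policies.
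- **An algorithm.** We construct a low-degree substitute for the global ratio that can be estimated in polynomial time from $k$ random reports. We give a finite-time bound for the resulting decentralized TDC algorithm under Markovian sampling.
- **The sample cost.** For agents of equal cost, the logarithm of the minimax sample size is $(K\pm\mathcal O(\sqrt K))\ln(M/k)$, up to an additive $\mathcal O(\ln\rho_{\max})$ (Proposition 2).

### 1.2 Related Works

**Decentralized policy evaluation.** The off-policy methods in [1, 3] combine the ratios of all agents on each sample. Other work saves communication by making local updates [4] or compressing updates [5]. For two parties, the number of bits needed to estimate a correlation is known [6]. To our knowledge, the number of agents that must take part in each sample has not been studied.

**Low-order estimators.** Estimators for slates [7] and for network experiments [8] use weights that involve few coordinates at a time. They assume that the outcome has low order, whereas we allow arbitrary dependence on the joint action. Observing $k$ coordinates of each example is the restricted-focus-of-attention model of [9].

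**Bounded independence.** The closest results concern identically distributed bits. Benjamini, Gurel-Gurevich and Peled [10] study the all-ones probability under $k$-wise independence. Their Theorem 23 corresponds to our upper bound for identical agents with deterministic targets. Their Theorem 27 locates the point where this probability can vanish, up to a constant times a logarithmic factor. For unbiased bits, our threshold traces Tietäväinen's covering radius bound [11]. Bazzi [12] showed that bound to be tight for $k$-wise independent distributions within a factor of two, for small $k$. The same curve is the semicircle law of [13].

Squaring a low-degree function, which underlies those upper bounds and ours, goes back to Selberg's sieve [14]. We add a clipping step, which is needed for general policies. Our main new ingredient is a lower bound that matches the leading constant for all product distributions. It uses the classical Jackson kernel and the principle behind Bernstein's inequality, that a pole of order $k$ limits the frequencies of a function on the unit circle.

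## 2 Policy Evaluation with Partial Participation

We use the multi-agent Markov decision process (MMDP) of [1]. It has a finite shared state space $\mathcal S$ with $|\mathcal S|\ge2$, finite action sets, and a discount factor $\gamma\in(0,1)$. At time $t$, agent $m$ draws $a_t^{(m)}\sim\pi_b^{(m)}(\cdot|s_t)$. The next state is drawn from $P(\cdot|s_t,a_t)$, and agent $m$ receives a reward $R_t^{(m)}=R^{(m)}(s_t,a_t,s_{t+1})\in[0,1]$. The goal is to estimate

$$
V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\frac1M\sum_{m=1}^MR_t^{(m)}\ \Big|\ s_0=s,\ \pi\Big]
$$

for a product target policy $\pi$ whose actions all have positive behavior probability.

At a fixed state, write $p_m,q_m$ for the behavior and target distributions of agent $m$, and $p,q$ for their products. The local ratios are $\rho_m=q_m/p_m$, and the global ratio is $\rho=\prod_m\rho_m$. We put

$$
\rho_2=\max_s\mathbb E_p[\rho^2]\le\rho_{\max}=\max_{s,a}\rho .
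$$

**Definition 1.** A *$k$-report algorithm* knows all policies and sees all states and rewards of a trajectory. It learns actions only through queries, where the query $(t,m)$ returns $a_t^{(m)}$. Queries may be randomized, adaptive and made in any order, but at most $k$ of them may concern the same time $t$.

Our lower bounds hold for this whole class. Our algorithm needs less: its reporters are random, they reveal only their ratios, and rewards stay local.

A function of the joint action has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ agents.

## 3 Decentralized TDC with $k$ Reporting Agents

### 3.1 The Participation Cost

Fix a state. If $p_m(\rho_m>0)\le\frac12$, set $\bar g_m=0$. Otherwise, let $\bar g_m$ be the positive solution of $\mathbb E_p\min(\sqrt{\rho_m},2\bar g_m)=\bar g_m$. Define

$$
g_m=\min(\sqrt{\rho_m},2\bar g_m),\qquad h_m=g_m-\bar g_m,\qquad r_m=\rho_m-g_m^2,
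$$

and let $u_m=\mathbb E_p r_m$ and $v_m=\mathbb E_p h_m^2$. Then

$$
\rho_m=r_m+(\bar g_m+h_m)^2,\qquad \mathbb E_ph_m=0,\qquad |h_m|\le\bar g_m,\qquad \bar g_m^2+u_m+v_m=1.\tag{2}
$$

Lemma G.1 shows that the cost (1) equals $\kappa_m=u_m+2v_m$. We set

$$
K(s)=\sum_{m=1}^M\kappa_m,\qquad K=\max_sK(s),
$$

and assume $K>0$. The same lemma gives $K\le2\ln\rho_2$.

To interpret the cost, expand the product of the expressions in (2). Keeping $r_m$ uses one unit of degree. Keeping $h_m$ uses two, because it is squared. Accordingly, let $D_1,\dots,D_M$ be independent, with $D_m$ equal to $0,1,2$ with probabilities $\bar g_m^2,u_m,v_m$. Their sum $D$ has mean $K(s)$.

### 3.2 A Low-Degree Importance Sampling Ratio

For an integer $j\ge K$, we truncate the expansion inside the squares:

$$
\tilde\omega=\sum_{H\subseteq[M]}\ \prod_{m\in H}r_m\Bigg(\sum_{\substack{J\subseteq[M]\setminus H\\|H|+2|J|\le j}}\ \prod_{m\in J}h_m\prod_{m\notin H\cup J}\bar g_m\Bigg)^2,\qquad \omega=\frac{\tilde\omega}{\Pr(D\le j)}.\tag{3}
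$$

This weight is nonnegative and has degree at most $j$. Let $\omega=\sum_{|J|\le j}\omega_J$ be its orthogonal Hoeffding decomposition under $p$, where $\omega_J$ depends only on the agents in $J$. Given a uniformly random set $I$ of $k\ge j$ reporters, we use the inverse-probability estimate

$$
\hat\omega=\sum_{J\subseteq I,\ |J|\le j}\frac{\binom M{|J|}}{\binom k{|J|}}\,\omega_J.\tag{4}
$$

Its average over $I$ is $\omega$. It can be computed in $\mathcal O(Mj^4)$ operations from the reported ratios and the constants $\bar g_m,u_m$ (Lemma G.3).

### 3.3 The Algorithm

We approximate the value by $\theta^\top\phi(s)$. For sample $i$, write $\phi_i=\phi(s_i)$ and

$$
A_i=\hat\omega_i\phi_i(\gamma\phi_{i+1}-\phi_i)^\top,\quad B_i=-\gamma\hat\omega_i\phi_{i+1}\phi_i^\top,\quad C_i=-\phi_i\phi_i^\top,\quad b_i^{(m)}=\hat\omega_iR_i^{(m)}\phi_i .
$$

A bar and a subscript $t$ denote the average over the $t$-th batch of $N$ consecutive samples.

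> **Algorithm 1: Decentralized mini-batch TDC with $k$ reporters**
>
> **Input:** degree $j\le k$, batch size $N$, iteration counts $T,T'$, learning rate $\alpha$.
>
> **Initialize:** Each agent shares $\bar g_m,u_m$ for every state and sets $\theta_0^{(m)}=w_0^{(m)}=0$.
>
> **For $t=0,\dots,T-1$:** For each sample in the batch, a fresh uniform $k$-set of agents is drawn from a shared seed, and these agents broadcast their local ratios. Every agent computes (4) and updates
> $$\theta_{t+1}^{(m)}=\theta_t^{(m)}+\alpha\big(\bar A_t\theta_t^{(m)}+\bar b_t^{(m)}+\bar B_tw_t^{(m)}\big),$$
> $$w_{t+1}^{(m)}=w_t^{(m)}+\bar A_t\theta_t^{(m)}+\bar b_t^{(m)}+\bar C_tw_t^{(m)}.$$
>
> **For $t=T,\dots,T+T'-1$:** $\theta_{t+1}^{(m)}=\sum_{m'}Q_{m,m'}\theta_t^{(m')}$, where $Q$ is the communication matrix.
>
> **Output:** $\theta_{T+T'}^{(m)}$ at agent $m$.

The mini-batches and the final averaging follow [1]. Since all agents use the same weight and the updates are linear, parameters need not be exchanged before the last phase.

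## 4 Finite-Time Analysis and Lower Bounds

Let $\mu_b$ be the stationary distribution of the behavior chain. Let $A,B,C,b^{(m)}$ be the stationary means of the quantities above with the exact ratio $\rho$ in place of $\hat\omega$. The target parameter is $\theta^*=-A^{-1}\frac1M\sum_mb^{(m)}$. The analysis of Algorithm 1 uses the following assumptions, all implied by those of [1].

**Assumption 1.** The quantity $t_{\rm mix}=1+\sum_{n\ge0}\max_sd_{TV}(\Pr(s_n\in\cdot\,|s_0=s),\mu_b)$ is finite.

**Assumption 2.** There are $\lambda_1,\lambda_2\in(0,1]$ with $-C\succeq\lambda_2I$ and $-A^\top C^{-1}A\succeq\lambda_1I$.

**Assumption 3.** The features satisfy $\|\phi(s)\|\le1$.

**Assumption 4.** The matrix $Q$ is doubly stochastic, is supported on the network, and has second singular value $\sigma_2<1$.

### 4.1 The Degree of the Global Ratio

For $j\ge K$, define

$$
\delta_j=\exp\Big(-\tfrac14\big[j\ln(j/K)-j+K\big]\Big)\le\min\Big\{e^{-\frac{(j-K)^2}{4(j+K)}},\ \big(eK/j\big)^{j/4}\Big\}.\tag{5}
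$$

The first bound follows from $\ln x\ge2(x-1)/(x+1)$ for $x\ge1$.

**Theorem 1.** *Fix a state $s$ and an integer $j\ge0$.*

*(a) If $j\ge K$, the weight (3) satisfies $\mathbb E_p\omega=1$ and $\mathbb E_p|\rho-\omega|\le2\delta_j$.*

*(b) If $j<K(s)$, there is a function $f$ from joint actions to $[-1,1]$ such that*

$$
\mathbb E_p[f\,|\,a_I]=0\ \text{ whenever }|I|\le j,\qquad \mathbb E_qf\ge1-\frac{24K(s)}{(K(s)-j)^2}.\tag{6}
$$

*Consequently, every $\omega'$ of degree at most $j$ satisfies $\mathbb E_p|\rho-\omega'|\ge1-24K(s)/(K(s)-j)^2$.*

The zero function has error one. Thus, for any product distributions, the best $L^1$ error falls from nearly one to nearly zero within $\mathcal O(\sqrt{K(s)})$ degrees of $K(s)$.

### 4.2 Finite-Time Analysis of Algorithm 1

**Theorem 2.** *Let Assumptions 1–4 hold and let $K\le j\le k\le M$. Set $\alpha=\lambda_1\lambda_2^3/64$ and*

$$
W=(j+2)^2e^{4K}\rho_2\,(eM/k)^j.
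$$

*There are $c_1,c_2>0$, depending only on $\lambda_1,\lambda_2$, with the following property. If $t_{\rm mix}W/N+\delta_j^2\le c_1$, then for every agent $m$,*

$$
\mathbb E\|\theta_{T+T'}^{(m)}-\theta^*\|^2\le c_2\Big[\Big(1-\frac{\alpha\lambda_1}4\Big)^{2T}+\frac{t_{\rm mix}W}N+\delta_j^2+M\sigma_2^{2T'}\Big].\tag{7}
$$

Partial participation enters through the bias $\delta_j$ and the variance $W$. Choosing the parameters gives the following complexities, with constants that depend only on $\lambda_1,\lambda_2$.

**Proposition 1.** *Let Assumptions 1–4 hold and let $\epsilon\in(0,\frac12]$. There is an integer*

$$
j\le K+\mathcal O\big(\sqrt{K\ln\epsilon^{-1}}+\ln\epsilon^{-1}\big)
$$

*such that, whenever $j\le k\le M$, Algorithm 1 achieves $\mathbb E\|\theta_{T+T'}^{(m)}-\theta^*\|^2\le\epsilon$ with*

- *$\mathcal O(t_{\rm mix}W\epsilon^{-1}\ln\epsilon^{-1})$ samples, and*
- *$\mathcal O((1-\sigma_2)^{-1}\ln(M/\epsilon))$ rounds of parameter exchange.*

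*For bounded $K$ and $\epsilon\to0$, one can take $j=\mathcal O(\ln\epsilon^{-1}/\ln\ln\epsilon^{-1})$.*

In particular, if $\rho_2$ and $M/k$ are bounded, then $W=\epsilon^{-o(1)}$ uniformly in $M$. A fixed fraction of the agents then retains the accuracy exponent of [1].

### 4.3 Lower Bounds

Fix $\mathcal S$, $\gamma$ and the policies. Let $\mathcal C$ be the class of MMDPs with $t_{\rm mix}\le3$ and $\min_s\mu_b(s)\ge1/(3|\mathcal S|)$. With one-hot features, these satisfy Assumptions 1–3 with constants that depend only on $|\mathcal S|$ and $\gamma$. The *risk* of an algorithm is

$$
\sup_{\mathcal C}\ \mathbb E\big[(1-\gamma)\|\hat V-V^\pi\|_\infty\big].
$$

A constant guess has risk at most $\frac12$. Let $s^\circ$ be a state attaining $K$, and let $\Lambda$ be the sum of the $k$ largest costs at $s^\circ$.

**Theorem 3.** *Consider any $k$-report algorithm that uses $n$ samples.*

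*(a) If $k<K$, its risk is at least $\frac12-\frac{15K}{(K-k)^2}$, for every $n$.*

*(b) Let $k\ge1$, and let $j$ be an integer with $1\le j\le K-10\sqrt K$. If $n\le\frac18\big(\frac j{36\Lambda}\big)^j$, its risk exceeds $\frac16$.*

Part (a) uses two environments in which $(s_t,a_{t,I},s_{t+1})$ has the same law for every $|I|\le k$. It therefore also constrains gossip. If each agent's weight depends only on a neighborhood of at most $k$ agents, then its expected TDC update is the same in both environments.

Let $n^*(k)$ be the least sample size at which some $k$-report algorithm has risk at most $\frac16$.

**Proposition 2.** *Let $K\ge500$. There is a constant $c_0$, depending only on $|\mathcal S|$ and $\gamma$, such that $n^*(k)=\infty$ for $k\le K-10\sqrt K$ and $n^*(k)<\infty$ for $K+c_0\sqrt K\le k\le M$. In the second range, if all agents have the same cost at $s^\circ$, then*

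$$
\Big|\ln n^*(k)-K\ln\frac Mk\Big|\le c_0\Big(\sqrt K\,\ln\frac Mk+\ln\rho_2\Big).
$$

## 5 Examples

We evaluate the threshold for three families of state-independent policies.

**Deterministic targets.** Suppose each behavior policy deviates from its target action with probability $\eta$. Then $K=M\min(2\eta,1)$. For $\eta\le\frac12$, one must hear from twice as many agents as deviate on an average sample. Since $\ln\rho_{\max}=-M\ln(1-\eta)$, the constant in $K\le2\ln\rho_{\max}$ is optimal as $\eta\to0$.

**Uniform behavior on two actions.** This is the setting of the experiments in [1]. If agent $m$ has target probabilities $(1\pm\eta_m)/2$, then

$$
K=\sum_m\Big(1-\sqrt{1-\eta_m^2}\Big),\qquad \ln\rho_2\le2K.
$$

For equal $\eta_m$, Proposition 2 gives $n^*(k)=(M/k)^{(1+o(1))K}$ as $K$ and $M/k$ tend to infinity.

This family also shows that the dependence on accuracy in Proposition 1 is needed. Take $M=k+1$ and $\eta_m=M^{-1/2}$, so that $K\le1$. Using the parity as $f$ in Appendix E forces risk at least $\frac49M^{-M/2}$. Hence $k=\Omega(\ln\epsilon^{-1}/\ln\ln\epsilon^{-1})$ is necessary over policies with $K\le1$.

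**Promoting a rare action.** Suppose that, of two actions, one has behavior probability $x<\frac12$ and target probability $y\ge4x(1-x)$. Solving for $\bar g$ gives $\kappa=(y-2x)/(1-2x)$. As $x\to0$, this tends to $1-F$, whereas (3) without clipping would cost $2(1-F)$.

## 6 Conclusion

The number of agents that must report on each sample is determined by an additive measure of policy mismatch. Below this threshold, additional data cannot help. Above it, decentralized TDC succeeds with randomly chosen reporters. The results are worst-case over environments, and the sample cost is large when $K\ln(M/k)$ is large, as Proposition 2 shows it must be for agents of equal cost. We have not determined the exact sample exponent when $k/M$ is fixed, where the term $\ln\rho_2$ is no longer negligible.

# Appendix

## A Notations

We write $f_I=\mathbb E_p[f|a_I]$ for the function obtained by integrating out the agents outside $I$. In single-agent computations we omit the index $m$.

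For an agent with $\bar g>0$, put $\xi=h/\bar g$. For an agent with $\bar g=0$, put $\xi=1$ where $\rho>0$ and $\xi=-p_0/(1-p_0)$ elsewhere, with $p_0=p(\rho>0)\le\frac12$. In both cases $|\xi|\le1$, $\mathbb E_p\xi=0$, and $\xi>-1$ on the support of $q$. Define

$$
U_m(z)=\frac{z(1+\xi_mz)}{z+\xi_m}=\xi_mz+(1-\xi_m^2)\sum_{l\ge0}(-\xi_m/z)^l,\qquad |z|\ge1,\tag{8}
$$

where $U_m(z)=\pm z$ if $\xi_m=\pm1$. This function depends on the action of agent $m$ and has modulus one on the unit circle.

Because $\mathbb E_p\xi_m=0$, the mean $\bar U_m=\mathbb E_pU_m$ contains no positive power of $z$. By the maximum principle, $|\bar U_m(z)|\le1$ for all $|z|\ge1$.

## B Proof of Theorem 1

**Part (a).** For $H\subseteq[M]$, put

$$
\Psi_H=\prod_{m\in H}\sqrt{r_m}\prod_{m\notin H}(\bar g_m+h_m).
$$

Let $\Psi'_H$ be obtained by expanding the second product and keeping only the terms that appear in (3). Viewing $\Psi$ and $\Psi'$ as vectors indexed by $H$, we have $|\Psi|^2=\rho$ and $|\Psi'|^2=\tilde\omega$.

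For fixed $H$, the terms indexed by different sets $J$ are orthogonal under $p$. The term $(H,J)$ has second moment

$$
\prod_{m\in H}u_m\prod_{m\in J}v_m\prod_{m\notin H\cup J}\bar g_m^2 .
$$

This is the probability that $D_m$ equals $1$ on $H$, $2$ on $J$ and $0$ elsewhere. Hence

$$
\mathbb E_p\langle\Psi,\Psi'\rangle=\mathbb E_p|\Psi'|^2=Z:=\Pr(D\le j),
$$

and $Z>0$ because $\mathbb ED\le j$. In particular, $\mathbb E_p\omega=1$. With $\Psi''=\Psi'/\sqrt Z$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_p|\rho-\omega|=\mathbb E_p\big|\langle\Psi-\Psi'',\Psi+\Psi''\rangle\big|\le\sqrt{(2-2\sqrt Z)(2+2\sqrt Z)}=2\sqrt{1-Z}.
$$

Since $D_m/2\in[0,1]$, we have $\mathbb Ee^{xD/2}\le\exp(\frac K2(e^x-1))$ for $x\ge0$. Markov's inequality with $e^x=j/K$ gives

$$
1-Z\le\delta_j^2,\tag{9}
$$

which proves (a).

**Part (b).** Write $K$ for $K(s)$. Expand

$$
U(z,a)=\prod_{m=1}^MU_m(z)=\sum_{n\le M}\psi_n(a)z^n .
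$$

The coefficients are real, and the series converges absolutely for $|z|\ge1$. By independence,

$$
\mathbb E_p[U|a_I]=\prod_{m\in I}U_m\prod_{m\notin I}\bar U_m .\tag{10}
$$

The right side contains no power of $z$ above $|I|$. Therefore $(\psi_n)_I=0$ whenever $n>|I|$.

Put $\Delta=K-j$. Let $Y$ be a real random variable with density proportional to $(\sin(\Delta x/4)/x)^4$. Its characteristic function $\chi$ is a multiple of the fourfold convolution of the indicator of $[-\Delta/4,\Delta/4]$. So $\chi$ is real and vanishes outside $(-\Delta,\Delta)$. The integrals $\int_{\mathbb R}x^{-4}\sin^4x\,dx=2\pi/3$ and $\int_{\mathbb R}x^{-2}\sin^4x\,dx=\pi/2$ give $\mathbb EY^2=12/\Delta^2$. Define

$$
f(a)=\mathbb E\big[e^{-iKY}U(e^{iY},a)\big]=\sum_{n>j}\chi(n-K)\,\psi_n(a).\tag{11}
$$

The first expression shows that $|f|\le1$. The second shows that $f$ is real and that $f_I=0$ for $|I|\le j$.

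It remains to bound $\mathbb E_qf$. For real $x$,

$$
\big|\mathbb E_qU(e^{ix},a)-e^{iKx}\big|\overset{(i)}\le\sum_m\big|\mathbb E_qU_m(e^{ix})-e^{i\kappa_mx}\big|\overset{(ii)}\le2Kx^2,
$$

where (i) telescopes two products whose factors have modulus at most one, and (ii) is Lemma G.2. Thus $\mathbb E_qf\ge1-2K\,\mathbb EY^2$, which proves (6).

Finally, if $\omega'$ has degree at most $j$, then $\mathbb E_p[\omega'f]=0$. Hence $\mathbb E_p|\rho-\omega'|\ge\mathbb E_p[(\rho-\omega')f]=\mathbb E_qf$. ∎

## C Proof of Theorem 2

We first show that the exact mean update is a contraction, using the usual TDC tracking variable. Since $\mathbb E_p\rho=1$, we have $\|A\|\le2$, $\|B\|\le1$, $\|C\|\le1$, $\|b^{(m)}\|\le1$ and $C=A^\top+B$. Put $\Gamma=-A^\top C^{-1}A$. Then $\lambda_1I\preceq\Gamma\preceq(4/\lambda_2)I$ and $\|A^{-1}\|\le(\lambda_1\lambda_2)^{-1/2}$.

Consider the linear map

$$
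\mathcal M(\theta,w)=(\theta^+,w^+)=\big(\theta+\alpha(A\theta+Bw),\ w+A\theta+Cw\big).
$$

In terms of $z=w+C^{-1}A\theta$, it reads

$$
\theta^+=\theta+\alpha(-\Gamma\theta+Bz),\qquad z^+=(I+C)z+\alpha C^{-1}A(-\Gamma\theta+Bz).
$$

Since $\alpha\le\lambda_2/4$, it follows that

$$
\|\theta^+\|\le(1-\alpha\lambda_1)\|\theta\|+\alpha\|z\|,\qquad \|z^+\|\le\Big(1-\lambda_2+\frac{2\alpha}{\lambda_2}\Big)\|z\|+\frac{8\alpha}{\lambda_2^2}\|\theta\|.
$$

Let $\nu=\lambda_1\lambda_2^2/16$ and $\|(\theta,w)\|_*=\|\theta\|+\nu\|z\|$. Our choice of $\alpha$ satisfies $\alpha(2/\lambda_2+1/\nu+\lambda_1/2)\le\lambda_2$. Hence $\mathcal M$ contracts $\|\cdot\|_*$ by the factor $1-\alpha\lambda_1/2$. This norm is equivalent to the Euclidean norm, with constants depending only on $\lambda_1,\lambda_2$. Below, $c$ denotes constants of this kind.

Fix an agent, and put $\theta^{*(m)}=-A^{-1}b^{(m)}$ and $y_t=(\theta_t^{(m)}-\theta^{*(m)},w_t^{(m)})$. The updates give

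$$
\|y_{t+1}-\mathcal My_t\|_*\le c\,\mathcal E_t\,(1+\|y_t\|_*),
$$

where

$$
\mathcal E_t=\|\bar A_t-A\|_F+\|\bar B_t-B\|_F+\|\bar C_t-C\|_F+\|\bar b_t^{(m)}-b^{(m)}\|.
$$

Put $\varepsilon^2=t_{\rm mix}W/N+\delta_j^2$, and take $c_1\le\frac12$. By Lemma G.4, the second moment of $\mathcal E_t$, conditioned on the past of batch $t$, is at most an absolute constant times $\varepsilon^2$. For $e_t=(\mathbb E\|y_t\|_*^2)^{1/2}$, we obtain

$$
e_{t+1}\overset{(i)}\le\Big(1-\frac{\alpha\lambda_1}2\Big)e_t+c\varepsilon(1+e_t)\overset{(ii)}\le\Big(1-\frac{\alpha\lambda_1}4\Big)e_t+c\varepsilon,
$$

where (i) is Minkowski's inequality and (ii) holds when $c_1$ is small enough. Since $e_0\le c$, iterating gives

$$
e_T\le c\big[(1-\alpha\lambda_1/4)^T+\varepsilon\big].
$$

The average of the $\theta^{*(m)}$ is $\theta^*$. So the same bound holds for the root mean square distance from $\bar\theta_T=\frac1M\sum_m\theta_T^{(m)}$ to $\theta^*$. Assumption 4 then gives

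$$
\mathbb E\|\theta_{T+T'}^{(m)}-\bar\theta_T\|^2\le\sigma_2^{2T'}\sum_{m'}\mathbb E\|\theta_T^{(m')}\|^2\le cM\sigma_2^{2T'}.
$$

Combining the two bounds proves (7). ∎

## D Proof of Proposition 1

Let $c_3=\min\{1,c_1/2,1/(4c_2)\}$, and let $j\ge K$ be the least integer with $\delta_j^2\le c_3\epsilon$. Put $\ell=\frac12\ln(1/(c_3\epsilon))$.

Every $x\ge\sqrt{8K\ell}+4\ell$ satisfies $x^2\ge4\ell(2K+x)$. So the first bound in (5) gives $j\le\lceil K+\sqrt{8K\ell}+4\ell\rceil$. The second bound in (5) gives the claim for bounded $K$.

Take $N=\lceil t_{\rm mix}W/(c_3\epsilon)\rceil$. Choose $T$ and $T'$ so that the first and last terms in the bracket of (7) are at most $c_3\epsilon$. Then Theorem 2 applies and gives error at most $\epsilon$ with $NT$ samples. ∎

## E Proof of Theorem 3

**The environments.** Take $f$ from (11) at the state $s^\circ$, with $j=k$ in part (a) and with the given $j$ in part (b). For $\sigma\in\{-1,0,1\}$, define an MMDP as follows.

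- From $s^\circ$, the chain stays with probability $(1+\sigma f(a))/2$, and otherwise moves to a uniformly random other state.
- From any other state, it moves to $s^\circ$.
- Every reward equals $\mathbf 1\{s=s'=s^\circ\}$, and the initial state is $s^\circ$.

Since $\mathbb E_pf=0$, the behavior state chain does not depend on $\sigma$. Its stationary distribution has mass $2/3$ at $s^\circ$ and is uniform elsewhere. Its distance from stationarity after $n\ge1$ steps is at most $\frac23 2^{-n}$. So all three MMDPs belong to $\mathcal C$.

If the target policy stays at $s^\circ$ with probability $x$, the Bellman equation gives

$$
(1-\gamma)V^\pi(s^\circ)=\frac x{1+\gamma(1-x)}.
$$

Put $d=\mathbb E_qf$. We may assume $d>0$, since otherwise (6) makes part (a) trivial and excludes the hypothesis of part (b). For $\sigma=\pm1$ we have $x=(1\pm d)/2$, so the normalized values differ by

$$
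G=\frac{d(1+\gamma)}{1+\gamma+\gamma^2(1-d^2)/4}\ge\frac d{1+(1-d^2)/8}\ge1-\frac54(1-d)\ge1-\frac{30K}{(K-j)^2}.\tag{12}
$$

Let $P_\sigma$ be the law of the algorithm's transcript, which consists of the states, its random seed, and its queries and answers. Rewards are functions of the states. The two-point bound gives

$$
\text{risk}\ge\tfrac12G\,\big(1-d_{TV}(P_1,P_{-1})\big).\tag{13}
$$

**The likelihood ratio.** Put $\varsigma_t=1$ if $s_{t+1}=s^\circ$, and $\varsigma_t=-1$ otherwise. Relative to $\sigma=0$, the likelihood ratio of the full trajectory is $\prod_{t:s_t=s^\circ}(1+\sigma\varsigma_tf(a_t))$.

When $\sigma=0$, the actions are independent given the states and follow the behavior policies. Conditioning on the transcript fixes the queried actions and leaves the joint law of the others unchanged. If $I_t$ is the set of agents queried at time $t$, then

$$
\frac{dP_\sigma}{dP_0}=\prod_{t:s_t=s^\circ}\big(1+\sigma\varsigma_tf_{I_t}(a_t)\big).\tag{14}
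$$

**Part (a).** Here $|I_t|\le j$, so every $f_{I_t}$ vanishes and $P_1=P_{-1}$. Equations (12) and (13) give the claim.

**Part (b).** By (14), the Hellinger affinity of $P_1$ and $P_{-1}$ is

$$
\mathbb E_0\prod_{t:s_t=s^\circ}\sqrt{1-f_{I_t}(a_t)^2}\ \ge\ 1-\mathbb E_0\sum_{t:s_t=s^\circ}f_{I_t}(a_t)^2 .
$$

Condition on the states, the seed and all actions at times other than $t$. The queries at time $t$ then form a decision tree of depth at most $k$. By Lemma G.5, the affinity is at least $1-n(36\Lambda/j)^j\ge\frac78$. Therefore $d_{TV}(P_1,P_{-1})\le\sqrt{1-(7/8)^2}<\frac12$. Since (12) gives $G\ge0.7$, the risk is at least $0.175>\frac16$. ∎

## F Proof of Proposition 2

If $k\le K-10\sqrt K$, Theorem 3(a) gives risk at least $0.35$ for every $n$.

For the upper bound, use one-hot features and exact final averaging. Then $C=-\mathrm{diag}(\mu_b)$, $A=-\mathrm{diag}(\mu_b)(I-\gamma P^\pi)$ and $\theta^*=V^\pi$, where $P^\pi$ is the target transition matrix. On $\mathcal C$, we have $\|A^{-1}\|\le3|\mathcal S|^{3/2}/(1-\gamma)$. So $\lambda_1$ and $\lambda_2$ can be chosen to depend only on $|\mathcal S|$ and $\gamma$. Proposition 1 with $\epsilon=1/36$ gives $j\le K+c_0\sqrt K$ and

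$$
\ln n^*(k)\le j\ln(M/k)+\ln\rho_2+\mathcal O(K).
$$

For the lower bound, equal costs give $\Lambda=kK/M$. Take $j=\lfloor K-10\sqrt K\rfloor$, which is at least $K/2$ because $K\ge500$. Theorem 3(b) gives $n^*(k)\ge\frac18(M/(72k))^j$, so

$$
\ln n^*(k)\ge(K-11\sqrt K)\ln(M/k)-5K.
$$

Both bounds have the stated form because $K\le2\ln\rho_2$. ∎

## G Supporting Lemmas

**Lemma G.1.** *For each agent, the cost (1) satisfies*

$$
\kappa=u+2v\le1,\qquad 1-F\le\kappa\le2(1-F),
$$

*and $\kappa=2(1-F)$ if $\max\rho\le4F$. Moreover, $K\le2\ln\rho_2$.*

*Proof.* Suppose first that $p(\rho>0)\le\frac12$. The indicator of the support of $q$ is optimal in (1), so $\kappa=1=u+2v$.

Otherwise, $\mathbb E_p\min(\sqrt\rho/(2x),1)$ decreases continuously from $p(\rho>0)$ to zero as $x$ increases, and strictly once it leaves its initial value. So $\bar g$ is well defined. For each action, $\rho/\tau+4\bar g^2\tau$ is minimized over $\tau\in[0,1]$ at $\tau=g/(2\bar g)$, with value $4\bar gg+r$. Here $\rho/\tau$ is read as zero when $\rho=0$. Every feasible $\tau$ therefore satisfies

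$$
\mathbb E_q[1/\tau]\ge4\bar g^2+u-2\bar g^2=2-(u+2v),
$$

with equality at the feasible choice $g/(2\bar g)$.

In both cases, (2) gives $1-\kappa=\bar g^2-v$. This lies in $[0,F]$ because $v\le\bar g^2$ and $\bar g\le\mathbb E_p\sqrt\rho$. By Cauchy–Schwarz, $F\le\mathbb E_q[1/\tau]\,\mathbb E_p\tau$, which gives $\kappa\le2(1-F)$. Equality is attained at $\tau=\sqrt{\rho/(4F)}$ whenever this choice is feasible.

Finally, Jensen's inequality gives $1-F\le-\ln F\le\mathbb E_q\ln\rho\le\ln\mathbb E_p\rho^2$. Summing over the agents proves the last claim. ∎

**Lemma G.2.** *For each agent, $\mathbb E_p\xi^2\le\kappa$, and for every real $x$,*

$$
|\mathbb E_qU_m(e^{ix})-e^{i\kappa x}|\le2\kappa x^2 .
$$

*Proof.* On the support of $q$, put $X=2\xi/(1+\xi)$. We first show that

$$
\mathbb E_qX=\kappa,\qquad \mathbb E_qX^2\le2\kappa,\qquad \mathbb E_p\xi^2\le\kappa.\tag{15}
$$

If $\bar g=0$, then $X=1$ and $\kappa=1$, so (15) holds. Otherwise $X=2h/g$, and $X=1$ wherever $r>0$. Writing $\rho=r+g^2$ gives

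$$
\mathbb E_qX=u+2\mathbb E_p[gh]=u+2v,\qquad \mathbb E_qX^2\le u+4v .
$$

Since $v\le\bar g^2$, we have $1-u\le2\bar g^2$ and $2v\le1-u$. Hence $\mathbb E_p\xi^2=v/\bar g^2\le2v/(1-u)\le2v+u$. This proves (15).

Now let $z=e^{ix}$ with $\cos(x/2)\ne0$. From (8), $U_m-1=2i\xi\sin x/(1+\xi/z)$. Therefore

$$
U_m-1-iX\sin x=iX\sin x\cdot\frac{\xi(1-1/z)}{1+\xi/z}.
$$

We have $|1-1/z|=2|\sin(x/2)|$ and $|1+\xi/z|\ge(1+\xi)|\cos(x/2)|$. So the right side has modulus at most $2X^2\sin^2(x/2)\le X^2x^2/2$. By continuity, this bound holds for all $x$. Then (15) gives

$$
|\mathbb E_qU_m-1-i\kappa\sin x|\le\kappa x^2.
$$

Also, since $\kappa\le1$ and $|x-\sin x|\le x^2/2$,

$$
|e^{i\kappa x}-1-i\kappa\sin x|\le\kappa^2x^2/2+\kappa|x-\sin x|\le\kappa x^2.
$$

Adding the last two bounds completes the proof. ∎

**Lemma G.3.** *If $\delta_j^2\le\frac12$, then $\mathbb E\hat\omega^2\le W$ at every state. The estimate $\hat\omega$ can be computed in $\mathcal O(Mj^4)$ arithmetic operations.*

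*Proof.* We have $\Pr(J\subseteq I)=\binom k{|J|}/\binom M{|J|}\ge(k/(eM))^{|J|}$. Orthogonality of the components gives

$$
\mathbb E\hat\omega^2=\sum_{|J|\le j}\frac{\mathbb E_p\omega_J^2}{\Pr(J\subseteq I)}\le(eM/k)^j\,\mathbb E_p\omega^2 .
$$

Each inner sum in (3) adds at most $j/2+1$ Fourier coefficients of $x\mapsto\prod_{m\notin H}(\bar g_m+e^{ix}h_m)$. By Cauchy–Schwarz and Parseval's identity, followed by summation over $H$,

$$
\tilde\omega\le\Big(\frac j2+1\Big)\int_0^{2\pi}\prod_m\big(r_m+|\bar g_m+e^{ix}h_m|^2\big)\frac{dx}{2\pi}.
$$

Each factor equals $\rho-y\bar gh$, where $y=2(1-\cos x)\in[0,4]$. Since $h=\bar g$ wherever $r>0$, and $|h|\le\bar g$,

$$
\mathbb E_p[\rho h]=u\bar g+2\bar gv+\mathbb E_ph^3\ge\bar gv.
$$

Consequently,

$$
\mathbb E_p(\rho-y\bar gh)^2\le\mathbb E_p\rho^2+(y^2-2y)\bar g^2v\le\mathbb E_p\rho^2+8v\le(1+4\kappa)\,\mathbb E_p\rho^2.
$$

Jensen's inequality and independence give $\mathbb E_p\tilde\omega^2\le(j/2+1)^2e^{4K}\rho_2$. By (9), $Z\ge\frac12$, and the second-moment bound follows.

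For the computation, introduce formal variables $x,y,z,t$ and put

$$
G_m=xr_m+(\bar g_m+yh_m)(\bar g_m+zh_m),\qquad \bar G_m=\mathbb E_pG_m=xu_m+\bar g_m^2+yzv_m.
$$

Let $\mathcal L$ sum the coefficients of the monomials $x^{n_1}y^{n_2}z^{n_3}$ with $n_1+2\max(n_2,n_3)\le j$. Then $\tilde\omega=\mathcal L\prod_mG_m$ and $Z=\mathcal L\prod_m\bar G_m$. Moreover, $Z\sum_{J\subseteq I,|J|=l}\omega_J$ is the coefficient of $t^l$ in

$$
\mathcal L\Big[\prod_{m\in I}\big(\bar G_m+t(G_m-\bar G_m)\big)\prod_{m\notin I}\bar G_m\Big].
$$

Each factor has a bounded number of terms. Multiplying them while discarding powers above $j$ takes $\mathcal O(Mj^4)$ operations. ∎

**Lemma G.4.** *Suppose $\delta_j^2\le\frac12$. Let $\Xi_i$ be any of $A_i,B_i,C_i,b_i^{(m)}$, and let $\Xi$ be the corresponding one of $A,B,C,b^{(m)}$. Conditioned on the history through the first state of batch $t$,*

$$
\mathbb E\|\bar\Xi_t-\Xi\|_F^2\le64\,t_{\rm mix}W/N+32\,\delta_j^2.
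$$

*Proof.* The reporter set is independent of the transition. Averaging over it replaces $\hat\omega$ by $\omega$, which is nonnegative with mean one. Hence $\|\mathbb E[\Xi_i|s_i]\|_F\le2$. Lemma G.3 gives $\mathbb E[\|\Xi_i\|_F^2\,|\,s_i]\le4W$.

Let $\Xi'$ be the stationary mean of $\Xi_i$. Theorem 1(a) gives $\|\Xi'-\Xi\|_F\le4\delta_j$. Since $W\ge1$, we also have $\mathbb E\|\Xi_i-\Xi'\|_F^2\le16W$.

For $l<i$, condition on the history through $s_{l+1}$, which determines $\Xi_l$. This gives

$$
\big|\mathbb E\langle\Xi_l-\Xi',\Xi_i-\Xi'\rangle\big|\le4\sqrt W\cdot4\max_sd_{TV}\big(\Pr(s_{i-l-1}\in\cdot\,|s_0=s),\mu_b\big).
$$

Summing over the batch yields $\mathbb E\|\bar\Xi_t-\Xi'\|_F^2\le32\,t_{\rm mix}W/N$. Combining this with the bias bound proves the lemma. ∎

**Lemma G.5.** *Let $f$ be given by (11) at $s^\circ$, with $j\ge1$. If a decision tree of depth at most $k$ queries the set $I$ on input $a\sim p$, then $\mathbb E_p[f_I(a)^2]\le(36\Lambda/j)^j$.*

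*Proof.* If $j<36\Lambda$, the claim follows from $|f|\le1$. Otherwise, let $\zeta=\sqrt{j/(4\Lambda)}\ge3$. On the circle $|z|=\zeta$,

$$
|U_m-1|=\frac{|\xi_m||z^2-1|}{|z+\xi_m|}\le|\xi_m|\,\frac{\zeta^2+1}{\zeta-1}\le2\zeta|\xi_m|.
$$

By Lemma G.2 and $|\bar U_m|\le1$,

$$
\mathbb E_p|U_m|^2\le|\bar U_m|^2+\mathbb E_p|U_m-1|^2\le1+4\zeta^2\kappa_m.
$$

Each query reveals an action that is independent of the earlier answers. So the running product of $|U_m|^2/(1+4\zeta^2\kappa_m)$ over the queried agents is a supermartingale. Since $\sum_{m\in I}\kappa_m\le\Lambda$ at every leaf,

$$
\mathbb E_p\prod_{m\in I}|U_m|^2\le e^{4\zeta^2\Lambda}=e^j .
$$

Applying Parseval's identity to (10) on this circle gives $\sum_n\zeta^{2n}\,\mathbb E_p[(\psi_n)_I^2]\le e^j$. Finally, (11), the bound $|\chi|\le1$ and Cauchy–Schwarz give

$$
\mathbb E_p[f_I^2]\le e^j\sum_{n>j}\zeta^{-2n}\le\Big(\frac{4e\Lambda}j\Big)^j\le\Big(\frac{36\Lambda}j\Big)^j.\qquad∎
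$$
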